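# Ask for real: On the Blum–Shub–Smale completeness of prompting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Xu, Bao and Tong proved that one finite Transformer can be prompted to compute every computable function, with a chain of thought (CoT) nearly as short as the running time. Their Transformer uses exact real arithmetic but is only given bits. We study how far their theorem extends when the input also contains real numbers, while prompts and CoTs remain discrete. Universality extends. With $\ell_1$ layer normalization, one Transformer decides exactly the problems that Blum–Shub–Smale machines decide. In the original $\ell_2$ architecture, one Transformer with $O(\log\nu)$ layers does so for all problems with $\nu$ real inputs. Efficiency does not extend. In the $\ell_1$ architecture, exponential CoT overhead is necessary, and no single Transformer matches all the others within a fixed polynomial. Finally, no Transformer simulates all softmax Transformers at any CoT length. All results are unconditional.

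## 1 Introduction

Transformers with CoT can simulate Turing machines (Pérez et al., 2021; Merrill & Sabharwal, 2024). Qiu et al. (2025) showed that the weights need not depend on the machine: one Transformer, suitably prompted, computes any $\mathsf{TIME}(t)$ function in $O(t\log t)$ CoT steps. On these tasks, prompting is both universal and efficient.

However, the input of a Transformer is a sequence of real vectors, which may carry measurements or regression data. The counterpart of the Turing machine for such inputs is the Blum–Shub–Smale (BSS) machine, and there is an obstacle to simulating it. The machine stores real numbers and operates on them arbitrarily often. A generated token holds a constant number of bits, so every real number that a Transformer computes lies a constant number of layers from its input. This raises the question:

<p align="center"><i>Can a discrete prompt and a discrete CoT carry out an arbitrary real computation exactly?</i></p>

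We show that they can, and we bound the cost.

**Main contributions.** Informally, we prove the following.

- **Expressive power.** One Transformer with $\ell_1$ normalization can be prompted to compute every BSS-computable predicate. In the unchanged architecture of Qiu et al., one Transformer does so for each bound on the number of real inputs (Theorem 3.1).
- **CoT complexity.** With a fixed number of real inputs, $t$ machine steps take $2^{O(t)}$ CoT steps. Every $\ell_1$-Transformer needs $2^{\Omega(t)}$ in the worst case (Corollary 4.3).
- **One model versus all.** With a fixed number of real inputs, our $\ell_1$-Transformer has the same polynomial-CoT power as all efficiently specified $\ell_1$-Transformers together. No single one achieves this with a fixed exponent (Theorems 4.4 and 4.5).
- **Softmax.** On two real inputs, no prompt and no finite CoT can replace one additional softmax layer (Theorem 4.6).

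### 1.1 Related work

Recent universality results improve precision (Li & Wang, 2025), treat softmax (Jiang et al., 2025) or simulate word RAMs (Li et al., 2026). Their inputs are discrete. So are the inputs in the limitations of real-valued Transformers proved by Dooley et al. (2026) and Pasten et al. (2026), and in the depth hierarchies of Chen et al. (2025) and Yang et al. (2025). Recurrent networks, looped Transformers and continuous thoughts pass real vectors between steps (Gavaldà & Siegelmann, 1999; Giannou et al., 2023; Yin & Gao, 2026), so they do not face our obstacle.

For real inputs, Petrov et al. (2024) approximate continuous functions with soft prompts. The closest exact result is by Liu et al. (2026), whose fixed Transformer emulates all Transformers of a prescribed size through a target-dependent embedding. In our theorem the embedding is fixed and the target is an arbitrary program. We know of no earlier BSS-completeness theorem for discrete CoT.

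Several ingredients are borrowed. Writing the input as an imaginary execution trace is due to Qiu et al. Normalized counters appear in their work and in Merrill & Sabharwal (2024). Recording the changes to a cell appears in Kraus et al. (2026). Powering by partial fractions is due to Kung (1976). Our degree bound adapts the arguments of Cucker (1992) and Cucker et al. (1994), and the softmax result rests on a theorem of Ax (1971).

### 1.2 Technical overview

The CoT runs the BSS machine symbolically, with indeterminates in place of the inputs. The real numbers matter only at a branch, where the sign of a polynomial is needed. Its degree is unbounded, yet the sign must be found in a fixed number of layers. The central step is the following.

**Lemma** (informal version of Lemma 3.2). *Linear combinations and normalizations compute the sign of any integer polynomial, in depth independent of its degree.*

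For the $\ell_1$ norm, normalization provides division, and partial fractions do the rest. The $\ell_2$ norm provides no evident division. There we work on the unit circle and replace powers by Blaschke products. These are long sums that have modulus exactly one, which allows them to be multiplied. In both cases the CoT writes out a circuit, and attention evaluates it.

The lower bounds share one observation.

**Lemma** (informal version of Lemma 4.1). *If a Transformer decides which side of a curve its input lies on, then some quantity in a single forward pass vanishes along an arc of the curve without vanishing nearby.*

## 2 Preliminaries

An *input* is a pair $(b,x)$ with $b\in\{0,1\}^n$ and $x\in\mathbb R^\nu$. A *predicate* is a partial function $\varphi$ from inputs to $\{0,1\}$. Signs lie in $\{-1,0,1\}$.

### 2.1 Theory of real computation

A *BSS machine* (Blum et al., 1989) is a finite program with an unbounded array of real registers. In one step it can add, subtract, multiply, divide by a nonzero number, copy a register, update an address counter, or branch on a sign. Its only constants are 0 and 1. Other real constants can be supplied as further inputs. A predicate is *BSS-computable* if some machine outputs its value on every input in its domain.

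### 2.2 Neural networks

Let $\mathrm{LN}_p(z)=z/\|z\|_p$, with $\mathrm{LN}_p(0)=0$. On scalars this is the sign function. A *network* is a composition of affine maps, entrywise ReLU and $\mathrm{LN}_p$.

An *$\ell_p$-Transformer* embeds the token $v_i$ as $\mathrm{emb}(v_i)+\mathrm{pos}(i)$. Each layer performs the update

$$z_i\leftarrow z_i+\phi\Big(\sum_{\text{heads}}\ \sum_{j\le i}\alpha_{ij}\,\mathrm{val}(z_j)\Big).$$

The weights $\alpha_{ij}$ of a head are uniform over the $j\le i$ that maximize the score $\mathrm{sim}(\mathrm{qry}(z_i)^{\mathsf T}\mathrm{key}(z_j))$. All the named maps are networks. An output network chooses the next token greedily, breaking ties in a fixed order. Arithmetic is exact. For $p=2$ this is the hardmax model of Qiu et al. Softmax appears only in Section 4.4.

A *tokenizer* produces a token string with $\nu$ marked positions from $(b,\nu)$ in linear time. It places $x_1,\dots,x_\nu$ in a reserved embedding coordinate at those positions. That coordinate is 0 everywhere else, including in the prompt and the CoT.

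A Transformer *computes $\varphi$ with prompt $\pi$* if, for each $(b,x)\in\operatorname{dom}\varphi$, generation from $\pi\cdot\mathrm{tokenize}(b,x)$ ends with a stop token that names $\varphi(b,x)$.

## 3 BSS completeness of prompting

**Theorem 3.1** (BSS completeness of prompting). *There exist, with suitable finite alphabets and tokenizers:*

*(a) an $\ell_1$-Transformer $\Gamma$ that computes every BSS-computable predicate with some prompt;*

*(b) for each $\nu\ge2$, an $\ell_2$-Transformer $\Gamma_\nu$ with $O(\log\nu)$ layers that does the same for predicates whose inputs contain at most $\nu$ reals.*

*In both cases, a run of $t$ machine steps on an input with $n$ bits and $\nu\ge1$ reals takes at most $(n+\nu)^{O(1)}\,2^{O(t\min(\nu,t))}$ CoT steps.*

This class of predicates cannot be enlarged. Consider a Transformer in either norm whose weights and positional encodings are effectively given algebraic numbers, as ours will be. For a fixed token string, the set of $x$ that produce a given next token has a computable first-order definition over $\mathbb R$. Quantifier elimination (Tarski, 1951) turns this definition into sign conditions on integer polynomials, which a BSS machine can check. In particular, $\Gamma$ can be prompted to simulate every such Transformer, of any depth.

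Three simpler approaches fail.

- **Reading digits?** No finite approximation of a point on the parabola $y=x^2$ determines whether $y<x^2$.
- **Storing registers?** The generated tokens come from a finite alphabet.
- **Using only ReLU and attention?** Without normalization, hidden states are piecewise affine and scores are piecewise quadratic. Lemma 4.1 then rules out even $y<x^3$.

The rest of this section proves the theorem.

### 3.1 Construction of sign circuits

An *$\mathrm{LN}_p$-circuit* of width $w$ is a list of nodes with values in $\mathbb R^w$. The nodes of depth 0 are

$$u_0=(1,0,\dots,0),\qquad u_j=\mathrm{LN}_p(1,x_j,0,\dots,0)\quad(1\le j\le\nu).$$

Every later node has the form $\mathrm{LN}_p(\sum_kM_ku_k)$, for earlier nodes $u_k$ and rational matrices $M_k$. Its depth is one more than the largest depth of these nodes. The circuit outputs the sign of the first coordinate of its last node.

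**Lemma 3.2** (sign circuits). *Let $P$ be an integer polynomial in $\mu$ of the inputs, with degree at most $D$ and $\tau$-bit coefficients, where $\mu,D,\tau\ge1$. In time $(\tau(\mu D+1)^\mu)^{O(1)}$ one can construct an $\mathrm{LN}_p$-circuit that outputs $\operatorname{sign}P(x)$ for every real $x$. For $p=1$ it has width 2 and depth at most 3. For $p=2$ it has width 6 and depth at most $3+6\lceil\log_2\mu\rceil$.*

*Proof.* Call a quantity *available at depth $r$* if it is a fixed rational linear combination of coordinates of nodes of depth at most $r$. Rational constants are available through $u_0$.

Let $(c_j,s_j)$ be the first two coordinates of $u_j$. Then $c_j>0$ and $x_j=s_j/c_j$. Hence

$$P^*=(c_1\cdots c_\mu)^D\,P(s_1/c_1,\dots,s_\mu/c_\mu)$$

has the sign of $P(x)$. It is a polynomial, homogeneous of degree $D$ in each pair $(c_j,s_j)$. It suffices to make $P^*$ available up to a positive factor, which may depend on $x$. One more node then gives the output.

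**Case $p=1$.** Suppose $y$ is available and $y\ge\kappa$ for a rational $\kappa>0$. The first coordinate of $\mathrm{LN}_1(\kappa,y-\kappa)$ is $\kappa/y$, so the reciprocal of $y$ costs one level. We use this to prove:

> $(*)$ If $z_1,\dots,z_m\in[-1,1]$ are available at depth $r$, then any rational polynomial of degree at most $E$ in them is available at depth $r+2$, using $(E+1)^{O(m)}$ nodes.

Put $q(y)=\prod_{k=1}^E(y+k)$. For $a\in\{0,\dots,E\}^{m+1}$, put

$$\ell_a=a_0+\sum_{j=1}^m a_j(1+z_j)\in[0,(2m+1)E].$$

Partial fractions give

$$\frac{(E-1)!}{q(\ell_a)}=\sum_{k=1}^{E}(-1)^{k-1}\binom{E-1}{k-1}\frac1{\ell_a+k}.$$

Thus $1/q(\ell_a)$ is available at depth $r+1$. It is at least $1/q((2m+1)E)$, so $q(\ell_a)$ is available at depth $r+2$.

As a polynomial in $a$, the expression $q(\ell_a)$ has degree $E$. By interpolation, each of its coefficients is a rational combination of its values on the grid. For a multi-index $e$ with $|e|\le E$, the coefficient of $a_0^{E-|e|}\prod_ja_j^{e_j}$ is a positive multiple of $\prod_j(1+z_j)^{e_j}$. These products span the polynomials of degree at most $E$, which proves $(*)$.

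Applying $(*)$ to $P^*$ with $m=2\mu$ and $E=\mu D$ finishes this case.

**Case $p=2$.** Identify $\mathbb R^2$ with $\mathbb C$, so that $u_j=c_j+\mathrm is_j$. Conjugation and multiplication by elements of $\mathbb Q(\mathrm i)$ are rational linear maps. In the four steps below, $u$ and $v$ are available complex numbers of modulus one.

*Step 1: simple fractions.* Let $a=\rho^2$ for a rational $\rho\in(0,1)$, and put $\theta=\rho(1-u)/(1-a)$. Then

$$|1-au|^2=(1-a)^2+a|1-u|^2=(1-a)^2(1+|\theta|^2).$$

The first two coordinates of $\mathrm{LN}_2(\mathrm{LN}_2(v,\theta),\theta)\in\mathbb R^6$ form $v/(1+|\theta|^2)$. Taking $v=1$ and $v=\bar u$ shows that

$$\frac1{1-au}=\frac{1-a\bar u}{|1-au|^2}$$

is available two levels above $u$. Replacing $u$ by $-u$ gives $1/(1+au)$.

*Step 2: squares.* Take $a=1/4$. The number $y=(u^2-a^2)/(1-a^2u^2)$ has modulus one and is a rational combination of $1$ and $1/(1\pm au)$. In turn, $u^2=(y+a^2)/(1+a^2y)$ is a rational combination of $1$ and $1/(1+a^2y)$. This gives a fixed four-level map $S$, defined on all of $\mathbb C$, with $S(u)=u^2$ on the unit circle.

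*Step 3: products.* Let $y_\pm=\mathrm{LN}_2(u\pm v)$. At least one of these is nonzero, and $y_\pm^2=\pm uv$ whenever $y_\pm\ne0$. The difference $S(y)-S(\mathrm iy)$ equals $2y^2$ on the unit circle and vanishes at $y=0$. Therefore

$$uv=\mathrm{LN}_2\big(S(y_+)-S(\mathrm iy_+)-S(y_-)+S(\mathrm iy_-)\big).$$

A product thus costs six levels and a constant number of nodes.

*Step 4: arbitrary degree.* Put $a_j=(j+1)^{-2}$. For $0\le k\le D$, define

$$B_k(u)=\prod_{j=1}^k\frac{u-a_j}{1-a_ju},\qquad B_{-k}(u)=\overline{B_k(u)}.$$

Each has modulus one. By partial fractions, $B_k$ is a rational combination of $1,\frac1{1-a_1u},\dots,\frac1{1-a_ku}$, with nonzero last coefficient. Hence each $B_{\pm k}$ is available two levels above $u$. Moreover, $B_0,\dots,B_D$ have the same span as $1,\frac1{1-a_1u},\dots,\frac1{1-a_Du}$.

Let $Q(u)=\prod_{j=1}^D|1-a_ju|^2>0$. For $|m|\le D$, on the unit circle,

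$$\frac{u^m}{Q(u)}=\frac{u^{m+D}}{\prod_{j=1}^D(1-a_ju)(u-a_j)}.$$

The right side has simple poles and is finite at infinity. It is therefore a rational combination of $1$, the fractions $1/(1-a_ju)$, and their conjugates $u/(u-a_j)$. So it lies in the span of $B_{-D},\dots,B_D$.

Now $P^*$ is a Laurent polynomial in $u_1,\dots,u_\mu$ over $\mathbb Q(\mathrm i)$, with exponents in $[-D,D]$. It follows that

$$\frac{P^*}{Q(u_1)\cdots Q(u_\mu)}=\sum_{k\in\{-D,\dots,D\}^\mu}\lambda_k\prod_{j=1}^\mu B_{k_j}(u_j),\qquad\lambda_k\in\mathbb Q(\mathrm i).$$

Computing each product by a balanced tree makes this sum available at depth $2+6\lceil\log_2\mu\rceil$.

In both cases, the coefficients solve linear systems of dimension $(\mu D+1)^{O(\mu)}$ whose entries have $\mathrm{poly}(\tau,\mu,D)$ bits. This gives the time bound. ∎

### 3.2 Construction of prompts

Fix $p$, $w$ and $\Delta$. A *circuit machine* is a Turing machine that receives $b$ and $1^\nu$. It may write down an $\mathrm{LN}_p$-circuit of width $w$ and depth at most $\Delta$, and it is then told the output of that circuit on $x$. A prompt will hold the code of such a machine.

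**Lemma 3.3** (execution). *For each $p\in\{1,2\}$, $w\ge2$ and $\Delta\ge1$, one $\ell_p$-Transformer with $O(\Delta)$ layers can be prompted to simulate any circuit machine. A run of $T$ steps takes $O((T+n+\nu)^c)$ CoT steps, where $c$ is an absolute constant.*

*Proof of Theorem 3.1, assuming Lemma 3.3.* Represent each register of the BSS machine by a pair of integer polynomials $(A,B)$, with $B(x)\ne0$ and value $A(x)/B(x)$. An arithmetic step at most doubles the largest degree. It raises the largest sum of absolute coefficients from $R$ to at most $2R^2$.

After $t$ steps, degrees and coefficient lengths are therefore $O(2^t)$, and each pair involves at most $\min(\nu,2t)$ inputs. At a branch, obtain the sign of $A(x)B(x)$ from Lemma 3.2. The resulting circuit machine runs within the stated bound.

Apply Lemma 3.3 with $(p,w,\Delta)=(1,2,3)$ for part (a), and with $(2,6,3+6\lceil\log_2\nu\rceil)$ for part (b). ∎

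The next two subsections prove Lemma 3.3.

### 3.3 Recording execution and input in tokens

Fix a multitape Turing machine $M$ that interprets codes of circuit machines with polynomial overhead. Its tapes are binary and initially zero. No step both changes a cell and moves the head of the same tape. Two additional tapes serve as *dials*. Only their head positions matter, and we call these the *address* $k$ and the *scale* $m$.

The machine issues its queries through actions attached to its steps.

- The action $\mathsf{edge}(\pm,\alpha,\beta)$, with $1\le\alpha,\beta\le w$, contributes the vector whose coordinate $\alpha$ is $\pm2^{-m}(u_k)_\beta$ and whose other coordinates are zero.
- The action $\mathsf{node}$ creates the next node. Its value is $\mathrm{LN}_p$ of the mean of the contributions since the previous node. In the following step, $M$ reads the sign of its first coordinate.

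These actions express any query with polynomial overhead. Indeed, multiplying all matrices of a node by a positive number leaves its value unchanged. So $M$ can clear denominators, divide by a power of two, and issue one edge for each nonzero binary digit, always with $m\ge0$. For a node whose matrices are all zero, it issues two cancelling edges. Nodes are numbered consecutively across queries.

The alphabet consists of a start token ^ and all *records*. A record specifies a new state, an optional action, and, for each tape, a move and a change $\delta\in\{-1,0,1\}$ of the scanned bit. There is one further action, $\mathsf{input}$, which only the tokenizer uses. Records of the accepting and rejecting states are the stop tokens.

The prompt is ^ followed by records of imaginary steps that write the code of the circuit machine on a tape. The tokenizer produces records that write $b$ and $1^\nu$ on two other tapes. All strings use a fixed self-delimiting encoding of linear length. The tokenizer then adds $\nu$ records with action $\mathsf{input}$, carrying $x_1,\dots,x_\nu$. Finally, it returns the heads to the origin and enters the start state of $M$.

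The CoT will be the sequence of records of the run of $M$.

### 3.4 Construction of Transformer

Use one-hot token embeddings and the scalar positional encoding

$$\mathrm{pos}(j)=(2^{pj}-1)^{1/p}.$$

Every intermediate result is written to fresh coordinates. We need three operations.

**Local operations.** A head with score $\mathrm{pos}(j)$ attends only to the current position. One layer can therefore apply any network to selected coordinates. For example, the product of a flag $f\in\{0,1\}$ and a number $z\in[-1,1]$ is

$$\mathrm{ReLU}(z+f-1)-\mathrm{ReLU}(-z+f-1).$$

**Counters.** A *counter* is a sum $C_i=\sum_{j\le i}\gamma(v_j)$, where $\gamma$ assigns integers to tokens. A uniform head applied to $\gamma$ and the indicator of ^ returns $(C_i,1)/(i+1)$. Normalizing gives

$$\langle C_i\rangle=\frac{C_i}{(1+|C_i|^p)^{1/p}}\in(-1,1),$$

which determines $C_i$. Head positions and the index $i$ are counters. So are $N_i$ and $N_i-1$, where $N_i$ counts the $\mathsf{input}$ and $\mathsf{node}$ actions up to position $i$.

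**Matching.** Given counters $C,C'$ and a token flag $f$, use the score

$$-\big|\langle C_i\rangle-\langle C'_j\rangle-2(1-f_j)\big|.$$

This is an inner product followed by the network $z\mapsto-|z|$. If some flagged $j\le i$ has $C'_j=C_i$, the head averages over exactly those $j$.

We now combine these operations.

**Reading the tapes.** Let $h_i$ be the position of a head after record $i$. The scanned bit is the sum of the changes $\delta_j$ over all $j\le i$ with $h_j=h_i$. Matching returns a positive multiple of this sum, and scalar normalization recovers the bit.

**Evaluating the circuit.** Flag ^ and the $\mathsf{input}$ and $\mathsf{node}$ records. A flagged position $j$ represents the node $u_{N_j}$. At every position, initialize $U^0=\mathrm{LN}_p(1,\xi,0,\dots,0)$, where $\xi$ is the reserved real coordinate. This is correct for the nodes of depth 0. For $r=1,\dots,\Delta$, perform the following round.

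1. Match the address dial against $N_j$ at the flagged positions, and fetch the vector $U=U_j^{r-1}$.
2. Match the scale dial $m$ against the index $j$, and fetch $\mathrm{pos}(m)$. At an edge record this position exists, since a dial moves at most once per token.
3. Take the first $w$ coordinates of $\mathrm{LN}_p(U,\mathrm{pos}(m))$. At an edge record they equal $2^{-m}U$, because $\|U\|_p\in\{0,1\}$. Use the token flags to form the contribution of that edge.
4. Match $N_i-1$ against $N_j$ at the edge records. Average their contributions and normalize. Let $U^r$ be the result at $\mathsf{node}$ records, and $U^0$ elsewhere.

Every $U^r$ has norm 0 or 1. By induction on $r$, it is correct at all nodes of depth at most $r$. After $\Delta$ rounds, scalar normalization gives the sign that $M$ needs.

**Generating the next token.** The next record is a function of the current token, the scanned bits and this sign. Its domain is finite, so an output network computes it. Each round uses a constant number of layers, and each step of $M$ uses one token. This proves Lemma 3.3. ∎

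## 4 Complexity bounds

Section 4.1 reduces lower bounds for generation to statements about one forward pass. Sections 4.2–4.4 apply this reduction. The lower bounds allow arbitrary real weights, positional encodings and tokenizers, and prompts of any length.

### 4.1 A test on the boundary

Fix a Transformer, a prompt and a string $b$, and let the real inputs be $(x,y)$. For a candidate CoT $c$, consider the forward pass on the prompt, the tokenized input and $c$. Its *tests* are:

- the coordinates fed to a ReLU or a normalization;
- the differences between scores in a hardmax head;
- the differences between output logits at a position.

List the tests in order of evaluation. If all tests before $g$ have constant sign on a disc, then $g$ is analytic there. Indeed, each earlier ReLU uses a fixed branch and each hardmax selects a fixed set. Each vector being normalized is either identically zero or nowhere zero. This remains true if some heads use softmax.

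**Lemma 4.1** (boundary test). *Let $f$ be analytic on an open interval $I$, and let $\Omega\subseteq I\times\mathbb R$ be an open set containing its graph $H$. Suppose the Transformer decides $y<f(x)$ on $\Omega$. Then there are a CoT $c$ generated at some point of $H$, a test $g$ of $c$, and an open disc $W\subseteq\Omega$ centred on $H$ such that:*

1. *all tests of $c$ before $g$ have constant sign on $W$;*
2. *$g$ vanishes on $H\cap W$ but not on all of $W$.*

*Proof.* Suppose not. The CoTs generated on $H$ form a countable set. List their tests, one CoT after another. We construct discs centred on $H$, each with closure inside the previous one, such that the first $m$ tests have constant sign on the $m$-th disc.

The next test is analytic on the current disc. If it vanishes identically, its sign is constant. Otherwise, by our supposition, it is nonzero at some point of $H$ in the disc, and we pass to a small disc around that point.

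By compactness, some point of $H$ lies in all the discs. Let $c$ be its CoT. On one of the discs, all tests of $c$ have constant sign, so every point of that disc generates $c$. But the disc contains points on both sides of $H$, a contradiction. ∎

### 4.2 CoT complexity

Let $\mathrm{POW}_D$ be the problem of deciding $y<x^D$ for $x,y\in(0,1)$.

**Theorem 4.2** (degree bound). *For every $L$-layer $\ell_1$-Transformer there is $\gamma>0$ with the following property. If it decides $\mathrm{POW}_D$ with some prompt and some string $b$, then on some input the tokenized input and the CoT together have length at least $\gamma D^{1/L}$.*

*Proof.* Take $c,g,W$ from Lemma 4.1, and let $N$ be the number of positions after the prompt. On $W$, the $\ell_1$ norm of each vector normalized before $g$ is a fixed signed sum of its coordinates. So every vector computed before $g$ is a vector of rational functions of $(x,y)$. Write each over a common denominator, and measure it by the largest degree of the polynomials involved.

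A network multiplies this degree by at most a constant. Hidden states in the prompt are constant, by causality, so a head averages at most $N$ nonconstant vectors. One layer therefore multiplies the degree by $O(N)$. Hence the numerator of $g$ has degree $O(N^L)$.

This numerator is a nonzero polynomial that vanishes on an arc of $y=x^D$. It is therefore divisible by $y-x^D$, and its degree is at least $D$. ∎

**Corollary 4.3** (exponential overhead). *On inputs $(1^n,(x,y))$, the predicate $\mathrm{POW}_{2^n}$ has BSS time $O(n)$. It takes $2^{O(n)}$ CoT steps on $\Gamma$ and $2^{\Omega(n)}$ on every $\ell_1$-Transformer, even if the prompt depends on $n$.*

*Proof.* The machine squares $n$ times. Apply Theorems 3.1 and 4.2. ∎

### 4.3 One Transformer versus all Transformers

Fix $\nu$. Consider a Turing machine that receives $b$ and may request $\operatorname{sign}P(x)$, where $P$ is given by its dense list of integer coefficients. Let $\mathsf{WP}_\nu$ be the class of predicates that such machines compute in time polynomial in $n$. This is a fixed-dimension, constant-free version of the weak polynomial time of Koiran (1997).

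**Theorem 4.4** (polynomial CoT). *For a predicate $\varphi$ with $\nu$ real inputs, the following are equivalent.*

1. *$\varphi\in\mathsf{WP}_\nu$.*
2. *With some prompt, $\Gamma$ computes $\varphi$ in polynomially many CoT steps.*
3. *With some prompt, some $\ell_1$-Transformer does so whose weights are rational and whose encodings $\mathrm{pos}(i)$ are rational and computable in time $\mathrm{poly}(i)$.*

*Proof.* Lemmas 3.2 and 3.3 have polynomial overhead for fixed $\nu$, so (1) implies (2). The parameters of $\Gamma$ meet the conditions in (3), so (2) implies (3).

Assume (3). Simulate each forward pass symbolically, obtaining the sign of each test by querying its numerator and denominator. On a context of length $N$, degrees are $O(N^L)$, as in Theorem 4.2. The same count applies to the logarithm of the sum of absolute coefficients. This quantity starts at $\mathrm{poly}(N)$ and grows by a factor $O(N)$ per layer. Since $\nu$ is fixed, all the polynomials have polynomial size, which gives (1). ∎

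Thus a single Transformer matches the whole class up to a polynomial. The exponent, however, must depend on the Transformer being matched.

**Theorem 4.5** (no uniform exponent). *There is an absolute constant $e$ with the following property. For every $\ell_1$-Transformer $\Gamma'$ and every integer $C\ge2$, some predicate with two real inputs takes $O(n^e)$ CoT steps on another prompted $\ell_1$-Transformer, but $\Omega(n^C)$ steps on $\Gamma'$ with any prompt.*

*Proof.* Let $\Gamma'$ have $L$ layers, put $m=CL$, and take $\mathrm{POW}_{n^m}$ on inputs $(1^n,(x,y))$. Theorem 4.2 gives the lower bound.

For the upper bound, the input node of $x$ has first coordinate $1/(1+x)\ge1/2$. So $x$, and likewise $y$, is available at depth 1. By $(*)$, raising an available number in $[0,1]$ to the $n$-th power costs two levels and $n^{O(1)}$ description length. Repeating this $m$ times makes $x^{n^m}-y$ available at depth $2m+1$. The circuit can be written in time $O(n^{e'})$, with $e'$ independent of $m$. Apply Lemma 3.3 with $\Delta=2m+2$. ∎

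### 4.4 Softmax attention

We now allow softmax heads, whose weights are proportional to the exponentials of the scores, and either normalization. Define

$$f_0(x)=x,\qquad f_{j+1}(x)=\frac{e^{f_j(x)}}{e^{f_j(x)}+2}.$$

**Theorem 4.6** (no universal softmax Transformer). *An $(L+1)$-layer softmax Transformer decides $y<f_{L+1}(x)$ on $\mathbb R^2$ with its first generated token. No Transformer with softmax heads in at most $L$ layers decides it, with any prompt and any finite CoT.*

We use the following theorem of Ax (1971). Let $a_1,\dots,a_r$, with $r\ge1$, be germs of real analytic functions of one variable. If they are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

*Proof.* Put $K=L+1$. For the upper bound, present the input as the three tokens ^, $y$, $x$. In layer $j+1$, the last position uses the query $f_j(x)$, and the indicator of ^ serves as both key and value. The scores are $(f_j(x),0,0)$, so the head returns $f_{j+1}(x)$. A uniform head in the first layer returns $(x+y)/3$. The output network recovers $y$ and takes the sign of $f_K(x)-y$.

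For the lower bound, note that $\mathbb R(e^{f_j})=\mathbb R(f_{j+1})$. If $f_0,\dots,f_j$ are algebraically independent, then Ax's theorem applied to them shows that $f_0,\dots,f_{j+1}$ are too. Hence $f_0,\dots,f_K$ are algebraically independent.

Suppose a Transformer with at most $L$ softmax layers decides the predicate, and take $g,W$ from Lemma 4.1. For $u$ analytic on $W$, let $\tilde u$ be the germ of $u(x,f_K(x))$ at the centre of $W$. For $0\le l\le L$, define:

- $A_l$, the $\mathbb Q$-span of the real constants, of $f_0,\dots,f_{l-1}$, and of those scores in the first $l$ softmax layers that are computed before $g$;
- $O_l$, the ring of analytic functions on $W$ that are algebraic over $\mathbb R(x,y,e^a:a\in A_l)$.

On $W$, every operation except exponentiating a score is algebraic. Hence $A_l\subseteq O_{l-1}$ for $l\ge1$, and $g\in O_L$. We prove two statements by induction on $l\le L$.

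(i) The map $u\mapsto\tilde u$ is injective on $O_l$.

(ii) If $u\in O_l$ and $\tilde u$ is an affine combination of $f_0,\dots,f_{K-1}$, then only $f_0,\dots,f_l$ occur in it.

Extend $f_0,\dots,f_{l-1}$ to a basis of $A_l$ modulo constants by adding $a_1,\dots,a_r$. For $l=0$ we have $r=0$, and no induction hypothesis is needed below.

We claim that $f_0,\dots,f_{K-1},\tilde a_1,\dots,\tilde a_r$ are $\mathbb Q$-linearly independent modulo constants. By (ii) for $l-1$, a relation among them cannot involve $f_l,\dots,f_{K-1}$. By (i) for $l-1$, it then holds on all of $W$, so it is trivial.

Let

$$F=\mathbb R(f_0,\dots,f_K,e^{\tilde a_1},\dots,e^{\tilde a_r}).$$

Each $a_i$ satisfies a polynomial equation that places it in $O_{l-1}$. By (i) for $l-1$, this equation remains nontrivial after restriction, so $\tilde a_i$ is algebraic over $F$. Ax's theorem now gives $\operatorname{trdeg}_{\mathbb R}F\ge K+r+1$. The displayed generators of $F$ are therefore algebraically independent.

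Since $l<K$, the functions $f_0,\dots,f_l,y,e^{a_1},\dots,e^{a_r}$ restrict to distinct generators of $F$. So restriction is injective on the ring that they generate. Every nonzero $u\in O_l$ satisfies an equation over this ring with nonzero constant term, which forces $\tilde u\ne0$. This proves (i).

The same equation makes $\tilde u$ algebraic over the generators other than $f_{l+1},\dots,f_{K-1}$. Algebraic independence then gives (ii).

Finally, $g\in O_L$ is nonzero while $\tilde g=0$, which contradicts (i). ∎

## 5 Conclusion

The universality theorem of Qiu et al. extends from Turing machines to exact real computation, although neither the prompt nor the CoT can hold a real number. In the $\ell_1$ architecture, the extension necessarily costs exponentially many CoT steps. It cannot be pushed further to cover all softmax Transformers.

These results concern exact decisions in exact arithmetic. They do not rule out efficient approximation, and they do not contradict the known bounds for binary inputs. Two questions remain open for the $\ell_2$ norm. We do not know whether the depth in Theorem 3.1(b) must grow with $\nu$. We also have not proved an exponential lower bound there, because square roots break the degree count in Theorem 4.2.
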